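\documentclass[aps,pre]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{Large-$d$ expansion of the spectral density of sparse random block matrices and the sharp rate in total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Adjacency and Laplacian random block matrices whose blocks project on independent uniform directions in $d$ dimensions, on large bipartite biregular and bipartite Erd\H{o}s--R\'enyi graphs with degrees $Z_a=t_ad$. For $d\to\infty$ with $t_1,t_2$ fixed, their spectral distributions are known to converge in moments.

We prove that, on compact subsets of the open bands not containing zero, the spectral density has a uniform asymptotic expansion to all orders in $1/d$; in the Erd\H{o}s--R\'enyi case a measure of exponentially small mass is first removed. The first correction is found in closed form. The convergence holds in total variation for all $t_1,t_2$. Off one critical line in the $t_1,t_2$ plane the distance is $C_*/d+o(1/d)$, with an explicit $C_*>0$. For the Laplacian on random regular graphs with $Z/d\neq2$, one has $C_*=0.1788\ldots$

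\vskip 0.3cm
Keywords: sparse random block matrix, spectral density, cavity method, $1/d$ expansion, total variation
\end{abstract}
\maketitle

\section{Introduction}

A sparse random block matrix is built from a random graph by attaching to each edge the projector on a random direction in $d$ dimensions. The Laplacian version was proposed in \cite{parisi} as a mean field Hessian for jammed soft spheres, and the case $d=3$ was investigated with the cavity method in \cite{benetti}.

For Erd\H{o}s--R\'enyi (ER) graphs of average degree $Z$, it was conjectured in \cite{CZ} that the limit $d\to\infty$ with $Z/d$ fixed gives the effective medium law of \cite{SC} for the Adjacency matrix and the Marchenko--Pastur law for the Laplacian. This was proved with moments in \cite{PC} and with resolvents in \cite{dkl}. Other distributions of the blocks were treated in \cite{CP}.

Pernici \cite{P} solved the corresponding problem on bipartite biregular (BB) and bipartite ER graphs with degrees $Z_a=t_ad$, $a=1,2$. Let $\mu_d$ be the spectral distribution at finite $d$, in the limit of infinitely many nodes. He showed that the moments of $\mu_d$ tend to those of a measure $\mu$, the same for both ensembles, whose resolvent solves a cubic equation.

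These results concern moments or weak convergence. They do not control the mass of short intervals, and they are compatible with $\mu_d$ being singular for every $d$. The simulations in \cite{P} suggest that the densities themselves converge. A similar gap occurs for $d=1$, where the expansion in the inverse degree was derived with replicas in \cite{RB} and proved for the moments in \cite{EM,HP}.

Here we prove the convergence of the densities and find the corrections. Let $\rho$ be the density of $\mu$ away from zero, and $B=\{\lambda\ne0:\rho(\lambda)>0\}$. Theorem 1 states that, for both matrices and all $t_1,t_2>0$, the density at finite $d$ has an asymptotic expansion
\[
\rho_d\sim\rho+d^{-1}\rho^{(1)}+d^{-2}\rho^{(2)}+\cdots ,
\]
uniformly on compact subsets of $B$. On ER graphs, where $\mu_d$ has atoms, one must first remove a measure of exponentially small mass. The function $\rho^{(1)}$ is explicit, and it distinguishes BB from ER graphs.

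Theorem 2 concerns the whole real line. It gives $\mu_d\to\mu$ in total variation for all $t_1,t_2$, and
\[
\sup_S|\mu_d(S)-\mu(S)|=\frac{C_*}{d}+o\Big(\frac1d\Big),\qquad C_*=\int_B\max(-\rho^{(1)},0)\,d\lambda\in(0,\infty),
\]
provided that $t_1t_2\ne t_1+t_2$ for the Laplacian and $\max(t_1,t_2)\ne1$ for the Adjacency matrix. The line on which the Laplacian band splits in two is included. The case $t_1=t_2$ covers ordinary regular and ER graphs.

The main task is to control the cavity fields on the real axis, up to a distance $d^{-4/5}$ from the band edges. Such control was obtained at weak disorder on the Bethe lattice in \cite{klein} and on the Bethe strip in \cite{KS}, and for scalar operators on Galton--Watson trees of large degree in \cite{AB}. We use the hyperbolic functional of \cite{FHS}; our Lemma 2(ii) is a block version of the convexity inequality in \cite[Lemma 9]{AB}. We also borrow the continuity argument of local laws \cite{EY} and the use of loop equations for expansions to all orders, as in \cite{APS}.

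In Section II we define the models and study the limit equations near the band edges. In Section III we introduce the cavity fields, and in Section IV we prove that they concentrate. Section V contains the expansion and Section VI the total variation distance. Appendix A proves an estimate for a single node. Appendix B compares $\rho^{(1)}$ with known moments.

\section{Random block matrix models and their $d\to\infty$ limit}

\subsection{The models}

Fix $t_1,t_2>0$. The graph has $N_a$ nodes of type $a$, with degree $Z_a=t_ad$ in the BB case and average degree $Z_a$ in the ER case. In the BB case $d$ runs over the integers for which $Z_1,Z_2$ are integers. We write
\[
b=3-a,\qquad \tau=\frac{t_1t_2}{t_1+t_2},\qquad w_a=\frac{\tau}{t_a}=\lim_{N\to\infty}\frac{N_a}{N},\qquad N=N_1+N_2 .
\]
The edges carry independent versors $v_{ij}=v_{ji}$, uniform on the unit sphere of $\mathbb R^d$. The nonzero blocks of the matrix $H$ are
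\[
H_{ij}=-v_{ij}v_{ij}^T\quad(i\sim j),\qquad H_{ii}=u\sum_{j\sim i}v_{ij}v_{ij}^T .
\]
For $u=1$ this is the Laplacian. For $u=0$ it is unitarily equivalent to the Adjacency matrix, since the graph is bipartite.

For $N\to\infty$ the graph converges locally to the biregular tree (BB), or to the tree in which a node of type $a$ has Poisson($Z_a$) children (ER). On these trees $H$ is essentially self-adjoint on finitely supported vectors. Indeed, by the Borel--Cantelli lemma the degrees at depth $j$ are $O(j)$, so $|H^j\psi|\le(Cj)^j$ and Nelson's analytic vector theorem applies. Local convergence then implies convergence of the resolvents, as in \cite{BL}. Hence the mean eigenvalue distribution tends to
\[
\mu_d=w_1\mu_{d,1}+w_2\mu_{d,2},\qquad \mu_{d,a}(S)=d^{-1}\E\,\tr[1_S(H)]_{oo},
\]
where $o$ is a root of type $a$. For $t_1=t_2$ the same trees are the local limits of regular and ER graphs.

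\subsection{The cubic equation}

Let $\HH$ be the upper half-plane and $z=\lambda+i\eta$. Define
\[
h(g)=\begin{cases}-1/g,&u=0,\\ 1+g,&u=1,\end{cases}\qquad
\Phi(x,y)=\frac{x}{x+h(y)},\qquad F_a(x_1,x_2)=1+zx_a-t_a\Phi(x_a,x_b).
\]
We use the following result of \cite[Sections VI and VII]{P}. The moments of $\mu_{d,a}$ converge to those of a compactly supported probability measure $\mu_a$, and the functions $m_a(z)=\int(x-z)^{-1}d\mu_a(x)$ satisfy
\begin{equation}
F_1(m)=F_2(m)=0,\qquad m=(m_1,m_2).\label{F}
\end{equation}
In the notation of that paper $f_a^{nc}(1/z)=-zm_a(z)$. In particular $\mu_d\to\mu=w_1\mu_1+w_2\mu_2$ weakly.

Eq.~(\ref{F}) reduces to a cubic equation $P(\theta,z)=0$. For $u=0$,
\begin{equation}
\theta=\frac{m_1m_2}{1-m_1m_2},\qquad zm_a=-1-t_a\theta,\qquad P=(1+\theta)(1+t_1\theta)(1+t_2\theta)-z^2\theta .\label{cubA}
\end{equation}
For $u=1$,
\begin{equation}
\theta=z(1+m_1+m_2),\qquad zm_a=\frac{\theta}{t_a-\theta},\qquad z=\theta\Big(1+\frac1{\theta-t_1}+\frac1{\theta-t_2}\Big),\label{cubL}
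\end{equation}
so that $P=(\theta-z)(\theta-t_1)(\theta-t_2)+\theta(2\theta-t_1-t_2)$, and $\theta$ stays away from $t_1,t_2$ for bounded $z$.

The leading coefficient of $P$ is constant, so $\theta(z)$ extends continuously to the real axis. Therefore $m_a$ is continuous and nonzero on $\overline\HH\setminus\{0\}$, and
\[
\mu=\mu(\{0\})\delta_0+\rho\,d\lambda,\qquad \rho=\pi^{-1}\im(w_1m_1+w_2m_2).
\]
The set $B=\{\lambda\ne0:\rho(\lambda)>0\}$ consists of the $\lambda\ne0$ at which $\theta$ is not real; there both $m_a$ lie in $\HH$. A nonreal root of a real cubic is simple, so $m_1,m_2$ are analytic across $B$. The root is also simple for $z\in\HH$, because $\theta'\partial_\theta P=-\partial_zP\ne0$. At a nonzero point of $\partial B$ the roots $\theta$ and $\bar\theta$ merge. There are finitely many such points, which we call band edges.

Call $(t_1,t_2)$ {\it critical} if $\max(t_1,t_2)=1$ in the case $u=0$, and if $\tau=1$ (the isostatic line) in the case $u=1$.

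\medskip
{\bf Observation 1.} One has $\mu_d(\{0\})\ge\mu(\{0\})$ for all $d$. For noncritical parameters $0\notin\overline B$, unless $u=0$ and $t_1=t_2>1$.

{\it Proof.} Let $E$ be the number of edges, so that $E/(Nd)\to\tau$. Recall that the mass of $\{0\}$ cannot decrease in a weak limit.

For $u=0$ the rank of $H$ is at most $2\min(E,dN_1,dN_2)$. So $\mu_d(\{0\})$, and hence $\mu(\{0\})$, is at least $1-2\tau/t_*$, where $t_*=\max(1,t_1,t_2)$. By Eq.~(\ref{cubA}), $\mu(\{0\})=1+2\tau\theta(0)$ with $\theta(0)\in\{-1,-1/t_1,-1/t_2\}$. Thus $\theta(0)=-1/t_*$ and $\mu(\{0\})=1-2\tau/t_*$, the value guessed in \cite{P}.

For $u=1$ the rank is at most $E$, so $\mu_d(\{0\})\ge1-\tau$. By Eq.~(\ref{cubL}), either $\theta(0)=0$ and $\mu(\{0\})=0$, or $\sum_a(\theta(0)-t_a)^{-1}=-1$ and $\mu(\{0\})=1-\tau$. Moreover $P(\theta,0)/\theta$ is a quadratic with discriminant $4+(t_1-t_2)^2$, which vanishes at $\theta=0$ only if $\tau=1$.

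In the cases stated $\theta(0)$ is therefore a simple real root, and $\theta(\lambda)$ remains real for small real $\lambda$.\eop

\subsection{Behavior near the band edges}

Fix the type $a$ and put $h_*=h(m_b)$. Let $\nu$ be the Marchenko--Pastur law of mean $t_a$, whose Stieltjes transform solves $1+wf(w)=t_af(w)/(1+f(w))$. It has an atom at $0$ only if $t_a<1$, and $x\,d\nu(x)$ is a multiple of the semicircle law on $\Sigma^0=[(1-\sqrt{t_a})^2,(1+\sqrt{t_a})^2]$. Put $\Sigma=\Sigma^0$ if $t_a\le1$, and $\Sigma=\Sigma^0\cup\{0\}$ if $t_a>1$.

For $z\in\HH\cup B$ one has $zh_*\notin[0,\infty)$, so we can define
\[
s_j=\int\Big(\frac{h_*}{x-zh_*}\Big)^jd\nu(x),\qquad s(\xi)=\sum_{j\ge1}s_j\xi^{j-1}.
\]
Then
\begin{equation}
1+(z+\xi)s(\xi)=t_a\Phi(s(\xi),m_b),\qquad s_1=m_a.\label{sj}
\end{equation}
The first identity is the equation for $f$. For the second, $s_1$ and $m_a$ solve the same quadratic equation, whose roots have product $h_*/z$. Both behave as $-1/z$ for $z\to i\infty$, so they are the same root there, and everywhere by analyticity.

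From now on $I$ is either a compact subset of $B$ or, for noncritical parameters, the whole of $B$. The positive constants $c,C$ may depend on $t_1,t_2,I$, and $\asymp$ denotes equality up to such factors. Let $\sigma=\im m_1(z)$, and let $\kappa=\kappa(z)$ be the minimum of $1$ and the distance from $z$ to the band edges.

\medskip
{\bf Lemma 1.} Uniformly for $z\in I+i[0,1]$:

(i) $|m_a|\asymp|m_a+h_*|\asymp1$, $\ \im m_a\asymp\im h_*\asymp\sigma$, and $c\kappa^{1/2}\le\sigma\le C\kappa^{1/3}$.

(ii) If $x\in\mathbb C^2$ and $|x-m|\le c\sigma$, then $|x-m|\le C(\sigma/\kappa)|F(x)|$. When $I=B$ and $t_1=t_2$, we require $x_1=x_2$.

(iii) Either $|z|\ge c$ and $\dist(zh_*,\Sigma)\ge c$, or else $t_a>1$ and $\sigma\ge c$.

{\it Proof.} Suppose first that $z$ lies outside a fixed neighborhood of $0$. The first part of (i) follows from $m_a\ne0$ and $(1+zm_a)(m_a+h_*)=t_am_a$. Away from the band edges, the rest of (i) and (iii) follow by compactness.

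Near a band edge $\lambda_*$ write $z-\lambda_*=\pm\zeta^k$. Here $k\in\{2,3\}$ is the multiplicity of the root, and $\zeta=\zeta(\theta)$ is an analytic local coordinate, real for real $\theta$. On $B$ the argument of $\zeta$ is a multiple of $\pi/k$ but not of $\pi$. It changes by at most $\pi/(2k)$ when $\eta$ increases. Hence $|\im\zeta|\asymp|\zeta|=\kappa^{1/k}$. By Eqs.~(\ref{cubA}) and (\ref{cubL}), $m_a-m_a(\lambda_*)$ is a nonzero real multiple of $\zeta$, up to $O(\zeta^2)$. This gives (i). It also shows that the distances from $\theta$ to the other two roots of $P$ are at least $c\sigma$, with product $\asymp\kappa/\sigma$. The same is true away from the band edges, where $\theta$ is simple.

For (ii), define $\theta_x$ by replacing $m$ with $x$ in the definition of $\theta$. The expression of $zm_a$ in terms of $\theta$ holds for $zx_a$ and $\theta_x$ with an error $O(|F(x)|)$. Therefore
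\[
|P(\theta_x,z)|\le C|F(x)|,\qquad |x-m|\le C|\theta_x-\theta|+C|F(x)| .
\]
For small $c$, $|\theta_x-\theta|$ is less than half the distance from $\theta$ to the other roots. Factoring $P$ gives (ii).

For (iii), note that on $B$
\[
\frac{\im m_a}{\im h_*}=\int\frac{x\,d\nu(x)}{|x-\lambda h_*|^2}.
\]
The left side is bounded, so by Fatou's lemma the integral is finite at $\lambda_*$. This excludes $\lambda_*h_*\in\Sigma^0$, endpoints included. If $t_a>1$, then $h_*\ne0$ at $\lambda_*$, since otherwise $m_a=s_1$ would tend to $0$. Thus $\lambda_*h_*\notin\Sigma$, and (iii) follows by continuity.

By Observation 1, small $z$ occurs only for $I=B$, $u=0$ and $t_1=t_2=t>1$. Then $m_1=m_2$ is a root of
\[
(1-x^2)F_a(x,x)=-zx^3+(t-1)x^2+zx+1 .
\]
The root behaving as $(t-1)/z$ would give a negative atom. So $m_a$ tends to the simple root $i/\sqrt{t-1}$ for $z\to0$. Near $0$ we get $\sigma\asymp\kappa\asymp1$, (i), (ii) and the second alternative in (iii).\eop

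\section{Cavity fields}

\subsection{A single node}

For $g,g'\in\HH$ put
\[
\gamma(g,g')=\frac{|g-g'|^2}{\im g\;\im g'},\qquad \Gamma=2+\gamma=2\cosh d_\HH ,
\]
where $d_\HH$ is the hyperbolic distance. The map $h$ preserves $\gamma$. From the definition,
\begin{equation}
\Gamma^{-1}\le\frac{\im g}{\im g'}\le\Gamma,\qquad |g-g'|\le\sqrt{\gamma\Gamma}\;\im g',\qquad e^{d_\HH}\le1+\gamma+\sqrt\gamma .\label{hyp}
\end{equation}
Given versors $v,v_1,\dots,v_n$ and $z,h_1,\dots,h_n\in\HH$, define
\begin{equation}
R=\Big(\sum_k\frac{v_kv_k^T}{h_k}-z\Big)^{-1},\qquad g=v^TRv,\qquad y_k=\frac{v^TRv_k}{h_k}.\label{R}
\end{equation}
The matrix $R$ is symmetric, and
\begin{equation}
\im g=\eta|Rv|^2+\sum_k|y_k|^2\,\im h_k .\label{ward}
\end{equation}

{\bf Lemma 2.} (i) $\|R\|\le(1+M)/|z|$, where $M=\max_k|h_k|/\im h_k$.

(ii) Let $R',g',y_k'$ correspond to other values $h_k'\in\HH$, with the same versors and the same $z$. Then
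\[
\gamma(g,g')\le\sum_k\alpha_k\gamma(h_k,h_k'),\qquad \alpha_k=\frac{|y_k'|^2\,\im h_k'}{\im g'},\qquad \sum_k\alpha_k\le1-\eta\,\im g' .
\]

{\it Proof.} For a unit vector $\psi\in\mathbb C^d$ let $s=\sum_k|v_k^T\psi|^2/h_k$. Then $|s|\le M|\im s|\le M|s-z|$. Hence $|z|\le(1+M)|s-z|\le(1+M)|R^{-1}\psi|$, which is (i).

The resolvent identity gives $g-g'=\sum_k(h_k-h_k')y_ky_k'$. By the Cauchy--Schwarz inequality and Eq.~(\ref{ward}),
\[
|g-g'|^2\le\im g\,\sum_k\frac{|h_k-h_k'|^2}{\im h_k}|y_k'|^2 .
\]
This is the first inequality in (ii). The second follows from Eq.~(\ref{ward}) and $|R'v|\ge\im g'$.\eop

The weights $\alpha_k$ do not depend on the $h_k$. This will allow us to apply a law of large numbers.

We fix some probabilistic notation. Bounds on $\|X\|_p=(\E|X|^p)^{1/p}$ are meant for fixed $p$ and all sufficiently large $d$. We write $X\prec Y$, with $Y$ deterministic, if $\|X\|_p\le d^\epsilon Y$ for every $p$ and $\epsilon>0$. This relation is stable under products and under maxima of polynomially many terms. An event is {\it very likely} if its complement has probability $O(d^{-p})$ for every $p$. A variable is {\it tame} if $X\prec d^C$ for some $C$. The complement of a very likely event contributes less than any power of $1/d$ to the moments of a tame variable.

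All estimates are uniform for $z$ in
\[
{\cal D}=I_d+i(0,1],\qquad I_d=\{\lambda\in I:\ |\lambda|>d^{-2},\ \kappa(\lambda)>d^{-4/5}\}.
\]
On $\cal D$ one has $d\sigma^2\ge cd^{1/5}$. For a uniform versor $v$, a fixed matrix $A$ and a fixed vector $x$, concentration on the sphere gives
\begin{equation}
\|v^TAv-d^{-1}\tr A\|_p\le C_p\|A\|d^{-1/2},\qquad \|v^Tx\|_p\le C_p|x|d^{-1/2}.\label{sph}
\end{equation}

{\bf Lemma 3.} Let the versors be independent and uniform, and let $n$ be independent of them with $n-Z_a\prec d^{1/2}$. Put $W=\sum_{k=1}^nv_kv_k^T$ and $R_0=(W/h_*-z)^{-1}$.

(i) It is very likely that $\|W\|$, $\|R\|$ and $\max_k|Rv_k/h_k|$ are at most $C$, simultaneously for all $h_1,\dots,h_n\in\HH$ with $|h_k-h_*|\le c$.

(ii) $d^{-1}\tr R_0^j-s_j\prec d^{-1/2}$ for each fixed $j$.

(iii) Suppose that always $n\ge cd$. Let $U=(v,v_0)$ consist of two further independent versors, and let $\ell$ be the least eigenvalue of $\im(U^TR_0U)$. Then $1/\ell\prec1/\sigma$.

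\medskip
The proof is in Appendix A. By (i) and Lemma 2(i), $\|R_0\|\prec1$ and $\max_k|R_0v_k/h_*|\prec1$.

\subsection{Recursion on the tree and good nodes}

For a node $i$ of the tree, let $R_i$ be the $(i,i)$ block of the resolvent of the model built on $i$ and its descendants. Its cavity field is $g_i=v_i^TR_iv_i$, where $v_i$ is the versor on the edge to its parent. By the Schur complement and Sherman--Morrison formulas, $R_i$ is given by Eq.~(\ref{R}), with $k$ running over the children of $i$ and $h_k=h(g_k)$. This is the cavity recursion of \cite{parisi,benetti}.

Given the tree, $R_k$ is independent of $v_k$ and has a rotation invariant law. Hence the fields $g_k$ and the versors $v_k$ of the children of a node are all independent.

On the BB tree every node is called good. On the ER tree let ${\cal G}_0$ be the set of all nodes. Put a node of type $a$ in ${\cal G}_{j+1}$ if it has between $Z_a/2$ and $2Z_a$ children, at most one of which is outside ${\cal G}_j$. These sets decrease. The nodes in their intersection are {\it good}, and the others are {\it bad}. Thus a node is good exactly when its number of children is in this range and at most one child is bad.

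Let $p_j$ be the larger of the probabilities, for the two types, of lying outside ${\cal G}_j$. Then $p_0=0$ and $p_{j+1}\le e^{-cd}+(Cd\,p_j)^2$. So for large $d$ a node is bad with probability at most $2e^{-cd}$.

Let $g^{(a)}$ have the law of the field of a non-root node of type $a$, conditioned to be good. Define $\mu_d^*$ like $\mu_d$, but with the indicator that the root is good inside the expectation. Let $m_d^*$ be its Stieltjes transform. The measure $\mu_d-\mu_d^*$ vanishes for BB graphs, and is positive with mass $O(e^{-cd})$ for ER graphs.

\subsection{Loop equations}

A {\it model node} of type $a$ is defined by Eq.~(\ref{R}) with independent uniform versors and $h_k=h(g_k)$, where the $g_k$ are independent copies of $g^{(b)}$. The number of children is $n=Z_a-1$ (BB) or Poisson($Z_a$) (ER). Put
\[
r_j=d^{-1}\tr R^j,\qquad q_j=v^TR^jv,\qquad q(\xi)=\sum_{j\ge1}q_j\xi^{j-1}.
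\]
A node of the tree and all its children are good with probability $1-O(e^{-cd})$. Hence
\begin{equation}
\text{the laws of $q_1$ and $g^{(a)}$ differ by $O(e^{-cd})$ in total variation.}\label{couple}
\end{equation}

Let $R^+$ and $r_j^+$ be obtained by adding one child, with versor $v$ and an independent field $g^{(b)}$. Write $h_+=h(g^{(b)})$. The Sherman--Morrison formula at $z+\xi$ gives
\begin{equation}
\frac{v^T(R^+)^jv}{h_+}=[\xi^{j-1}]\,\Phi(q(\xi),g^{(b)}),\qquad r_j^+=r_j-\frac1d[\xi^{j-1}]\frac{q'(\xi)}{q(\xi)+h_+},\label{SM}
\end{equation}
where $[\xi^{j-1}]$ extracts a coefficient.

Set $\hat r=r^+$ for BB and $\hat r=r$ for ER; this corresponds to the number of children of the root. Any matrix of the form (\ref{R}) satisfies $\tr R^{j-1}+z\,\tr R^j=\sum_kv_k^TR^jv_k/h_k$. Use the exchangeability of the children and, for ER, the Poisson identity $\E[nf(n)]=Z_a\E f(n+1)$. For every polynomial $Y$ and $j\ge1$ we get
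\begin{equation}
\E\big[(\hat r_{j-1}+z\hat r_j)Y(\hat r)\big]=t_a\,\E\big[Y(r^+)\,[\xi^{j-1}]\Phi(q(\xi),g^{(b)})\big].\label{loop}
\end{equation}

\section{Concentration of the cavity fields up to the real axis}

{\bf Proposition 1.} Let $\bar g_a=\E g^{(a)}$. Uniformly on $\cal D$,
\begin{equation}
\|g^{(a)}-\bar g_a\|_p\le C_pd^{-1/2},\qquad |\bar g_a-m_a|\le C\kappa^{-2/3}d^{-1}.\label{conc}
\end{equation}
At a model node $\|R\|$, $\|R^+\|$ and $|R^+v/h_+|$ have bounded moments, and $1/h_+$ is tame. Moreover, with the superscript indicating the type,
\begin{equation}
m_d^*=\sum_aw_a\E\hat r_1^{(a)}+O(e^{-cd})=\sum_aw_a\bar g_a+O(d^{-1}).\label{mstar}
\end{equation}

{\it Proof.} Put $D(z)=\max_a\E\gamma(g^{(a)},m_a)$. Every cavity field satisfies $|g|\le1/\eta$ and $|1/h(g)|\le1+1/\eta$, since $g$ and $u-1/h(g)$ are matrix elements of resolvents. By Eq.~(\ref{ward}), the field of a good node then lies in a deterministic compact subset of $\HH$, for fixed $d$ and locally uniformly in $z\in\HH$. So all moments of $\gamma(g^{(a)},m_a)$ are finite, and $D$ is continuous.

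{\it Step 1: comparison with constant fields.} Consider a good node of type $a$, with field $g$. Label its good children $1,\dots,n$ and its bad child, if there is one, $0$. Given these data, $g_1,\dots,g_n$ are independent copies of $g^{(b)}$, independent of $g_0$ and of the versors.

Define $R',g'$ by replacing $h_1,\dots,h_n$ with $h_*$ and keeping $h_0$. With $Q=U^TR_0U$ as in Lemma 3(iii),
\[
R'=R_0-\beta R_0v_0v_0^TR_0,\qquad g'=Q_{11}-\beta Q_{12}^2,\qquad \beta=(h_0+Q_{22})^{-1}.
\]
If there is no bad child we take $\beta=0$ and an auxiliary $v_0$.

Whatever $h_0$ is, $|\beta|\le1/\ell$. Also $\im g'\ge\ell$, because $g'=x^*Qx+h_0|x_2|^2$ for $x=(1,-\beta Q_{12})^T$. Lemma 3 and Eq.~(\ref{sph}) give
\[
g'-m_a\prec d^{-1/2}+(d\sigma)^{-1}\le Cd^{-1/2},\qquad |R'v_k/h_*|\prec\sigma^{-1},\qquad y_k'\prec\sigma^{-1}d^{-1/2}
\]
for $1\le k\le n$; the last bound uses that $v$ is independent of $R'v_k$. Since $d\sigma^2\ge cd^{1/5}$,
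\begin{equation}
\max_{1\le k\le n}\alpha_k\prec d^{-1/5},\qquad \Theta-1\prec d^{-1/10},\qquad\text{where }\ \Theta=e^{d_\HH(g',m_a)}.\label{small}
\end{equation}
Lemma 2(ii) and the triangle inequality for $d_\HH$ give
\begin{equation}
\Gamma(g,m_a)\le\Theta\Big(2+\sum_{k=1}^n\alpha_k\gamma(g_k,m_b)\Big),\label{key}
\end{equation}
where $\Theta$ and the $\alpha_k$ do not depend on $g_1,\dots,g_n$.

At $\eta=1$ we have $\E[\Theta\sum_k\alpha_k]\le1-\im m_a+o(1)\le1-c$. Taking expectations in Eq.~(\ref{key}) yields $D\le o(1)+(1-c)D$. So $D\to0$ uniformly at $\eta=1$.

{\it Step 2: higher moments.} Fix a small $\delta>0$. In Steps 2 and 3 we consider only points of $\cal D$ where $D(z)\le\delta$.

The sum in Eq.~(\ref{key}) is at most $\delta+|\Omega|$, where $\Omega$ is the same sum with each $\gamma(g_k,m_b)$ centered. Let $M_p=\max_a\|\Gamma(g^{(a)},m_a)\|_p$, $p\ge2$. Condition on everything except $g_1,\dots,g_n$. By the Marcinkiewicz--Zygmund inequality and $\sum_k\alpha_k\le1$, the conditional $L^p$ norm of $\Omega$ is at most $C_pM_p\max_{k\ge1}\alpha_k^{1/2}$. Eqs.~(\ref{small}) and (\ref{key}) then give $M_p\le3+o(1)M_p$, so $M_p\le4$.

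It follows that $\Omega\prec d^{-1/10}$, and that $\gamma(g^{(a)},m_a)\le2\delta$ is very likely. By Eq.~(\ref{hyp}), $|g^{(a)}-m_a|\le C\sqrt\delta\,\sigma$ is very likely, and $|\bar g_a-m_a|\le C\sqrt\delta\,\sigma$.

{\it Step 3: the equation for the mean.} Pass to a model node. By Eq.~(\ref{hyp}) and $M_p\le4$, the fields, the $h_k$ and the $1/\im h_k$ are tame. By Lemma 2(i), so are $\|R\|$, $\|R^+\|$ and $|R^+v/h_+|$. If $\delta$ is small, Lemma 3(i) shows that these three quantities are very likely bounded by $C$. Hence they have bounded moments.

Split the children into $O(d)$ independent groups: single children for BB, and $d$ groups of Poisson($t_a$) size for ER. Resampling one group changes $R$ by a matrix whose rank is at most the total size of the old and new groups. So it changes $r_1$ by at most $C_p/d$ in $L^p$. Burkholder's inequality gives $\|r_1-\E r_1\|_p\le C_pd^{-1/2}$. With Eqs.~(\ref{sph}) and (\ref{couple}), this proves the first bound in Eq.~(\ref{conc}).

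We also have $\E r_1=\bar g_a+O(e^{-cd})$, and $\E r_1^+=\E r_1+O(1/d)$ because $R^+-R$ has rank one. This proves Eq.~(\ref{mstar}), since the root has the law of $R^+$ for BB and the law of any other node of its type for ER.

Eq.~(\ref{loop}) with $j=1$ and $Y=1$ now reads
\[
1+z\bar g_a=t_a\E\,\Phi(q_1,g^{(b)})+O(1/d).
\]
By Lemma 1(i), $\Phi$ has bounded derivatives in a fixed neighborhood of $(m_a,m_b)$. Expand it around $(\bar g_a,\bar g_b)$. The linear terms have exponentially small mean and the remainder has mean $O(1/d)$. Thus $F(\bar g)=O(1/d)$. If $t_1=t_2$, then $\bar g_1=\bar g_2$ by symmetry. So for small $\delta$ Lemma 1(ii) applies, and
\[
|\bar g-m|\le\frac{C\sigma}{\kappa d}.
\]
This gives the second bound in Eq.~(\ref{conc}). By Eq.~(\ref{hyp}), $\gamma(g,m_a)\le C\sigma^{-2}|g-m_a|^2\,\Gamma(g,m_a)$. Therefore
\[
D(z)\le\frac{C}{d\sigma^2}+\frac{C}{(d\kappa)^2}\le Cd^{-1/5}.
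\]

{\it Step 4: continuity.} For large $d$, we have shown that $D\le\delta$ implies $D\le\delta/2$ on $\cal D$, and that $D\le\delta$ at $\eta=1$. By continuity along vertical segments, $D\le\delta$ on all of $\cal D$. The conclusions of Steps 2 and 3 therefore hold on all of $\cal D$.\eop

\section{The $1/d$ expansion of the spectral density}

Let $\rho_d$ be the density of the absolutely continuous part of $\mu_d^*$. For almost every $\lambda$ it equals $\pi^{-1}\im m_d^*(\lambda+i0)$.

\medskip
{\bf Theorem 1.} Let $t_1,t_2>0$, and consider the Adjacency or the Laplacian model on BB or ER graphs. There are real analytic functions $\rho^{(1)},\rho^{(2)},\dots$ on $B$ with the following properties. For every compact $I\subset B$ and all large $d$, the measure $\mu_d$ on $I$ equals $\rho_d\,d\lambda$, plus a positive measure of mass $O(e^{-cd})$ in the ER case. For every $K\ge0$,
\begin{equation}
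\Big\|\rho_d-\rho-\sum_{k=1}^Kd^{-k}\rho^{(k)}\Big\|_{L^\infty(I)}=O(d^{-K-1}).\label{exp}
\end{equation}
One has $\rho^{(k)}=\pi^{-1}\im m^{(k)}$, with $m^{(k)}$ rational in $z,m_1,m_2$. In particular
\begin{equation}
m^{(1)}=\sum_aw_a\,\psi(\omega_a)\frac{d\omega_a}{dz},\qquad \omega_a=\frac{(1+zm_a)^2}{t_a},\label{m1}
\end{equation}
where
\[
\psi(\omega)=\frac{2\omega-1}{2(1-\omega)}\quad\text{(BB)},\qquad \psi(\omega)=\frac{\omega(3-2\omega)}{2(1-\omega)^2}\quad\text{(ER)}.
\]

The extra measure in the ER case cannot be dropped in general: isolated edges give atoms at $\pm1$ for $u=0$ and at $2$ for $u=1$. The proof occupies the next two subsections.

\subsection{Existence to all orders}

Here $I\subset B$ is compact, so $\kappa\asymp\sigma\asymp1$ and ${\cal D}=I+i(0,1]$ for large $d$. At a model node put $\Delta_j=r_j-s_j$. Proposition 1 gives
\[
\|R-R_0\|\le\|R\|\,\|R_0\|\,\|W\|\max_k|h_k^{-1}-h_*^{-1}|\prec d^{-1/2}.
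\]
With Lemma 3(ii) and Eq.~(\ref{sph}) we get
\begin{equation}
\Delta_j\prec d^{-1/2},\qquad q_j-s_j\prec d^{-1/2},\qquad g^{(b)}-m_b\prec d^{-1/2}.\label{apriori}
\end{equation}

Let $J$ be the Jacobian matrix of $F$ at $m$. It is invertible by Lemma 1(ii). The coefficient of $\xi$ in Eq.~(\ref{sj}) gives $J_{aa}s_2=-m_a$, so $J_{aa}\ne0$. Let $\cal R$ be the ring of rational functions of $z,m_1,m_2$ whose denominators do not vanish on $B+i[0,1]$. Solving Eq.~(\ref{sj}) recursively shows that $s_j\in\cal R$.

Let ${\cal A}_K$ be the ring of functions of $d,z$ which, uniformly on $\cal D$, have the form
\[
\sum_{i=0}^Ke_id^{-i}+O(d^{-K-1/3}),\qquad e_i\in\cal R .
\]
We claim that $\E X\in{\cal A}_K$ for every $K$ and every monomial $X$ in the $\Delta_j$ of a model node of either type. For $K=0$ this follows from Eq.~(\ref{apriori}). Assume it for $K-1$, and write $\equiv$ for equality modulo ${\cal A}_K$. Note that $d^{-1}{\cal A}_{K-1}\subset{\cal A}_K$. We need three facts.

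(a) For a polynomial $f$ with coefficients in $\cal R$, $\E f(r,q)-\E f(r,r)\in d^{-1}{\cal A}_{K-1}$. Indeed, by Wick's formula on the sphere, the average over $v$ of $q_{j_1}\cdots q_{j_l}$ is a sum over pairings of products of traces of powers of $R$, divided by $d(d+2)\cdots(d+2l-2)$. One pairing gives $d^lr_{j_1}\cdots r_{j_l}$, and all the others contain fewer than $l$ traces.

(b) Let $G_l=\E(g^{(b)}-m_b)^l$. By (a) and Eq.~(\ref{couple}), $G_l\in{\cal A}_{K-1}$ and $G_l\equiv\E(\Delta_1^{(b)})^l$.

(c) If $l\ge1$ and $X$ is not constant, then $G_l\,\E X\equiv0$. Indeed both factors are in ${\cal A}_{K-1}$ with $e_0=0$, and $G_l=O(1/d)$ by Eq.~(\ref{conc}).

We now use downward induction on the degree of $X$, for both types together. If $\deg X>2K$, then $\E X\equiv0$ by Eq.~(\ref{apriori}). Otherwise write $X=\Delta_jY$ and consider Eq.~(\ref{loop}).

By Eq.~(\ref{SM}), both integrands are rational in finitely many variables $r_i,q_i,g^{(b)},1/d$, and regular at $r_i=q_i=s_i$, $g^{(b)}=m_b$, $1/d=0$. Replace them by their Taylor polynomials of order $2K$ at this point. The integrands are tame, so by Eq.~(\ref{apriori}) the error is $O(d^{-K-1/3})$. Since $g^{(b)}$ is independent of $(r,q)$, each expectation factorizes.

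By (a) and (b), modulo ${\cal A}_K$ we may drop all terms with an explicit $1/d$ and replace $q$ with $r$. The terms proportional to $\E Y$ alone cancel by Eq.~(\ref{sj}). Terms containing $G_l$, $l\ge1$, are dropped by (c), unless $G_l$ stands alone; this happens only for $Y=1$, and then we use (b). Monomials of degree greater than $\deg X$ are dropped by the downward induction. What remains is
\[
J_{aa}\,\E[\Delta_jY]+\sum_{i<j}e_{ij}\,\E[\Delta_iY]+1_{Y=1}\,e_j'\,\E\Delta_1^{(b)}\equiv0,
\]
with $e_{ij},e_j'\in\cal R$ and $e_1'=J_{ab}$.

For $Y=1$ and $j=1$, the equations for the two types form a system with the invertible matrix $J$. In every other case we divide by $J_{aa}$ and use induction on $j$. This proves the claim.

By the claim and Eqs.~(\ref{SM}) and (\ref{mstar}), $m_d^*\in{\cal A}_K$ for every $K$, with leading term $\sum_aw_am_a$. Call the other coefficients $m^{(k)}$. We may enlarge $I$ to a compact neighborhood inside $B$. Then $m_d^*$ is bounded above a neighborhood of the original set, so $\mu_d^*$ is absolutely continuous there. Letting $\eta\to0$ in the expansion of order $K+1$ gives Eq.~(\ref{exp}).

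\subsection{The first correction}

Let $\chi=1$ for BB and $\chi=0$ for ER. Put $\phi_a(x)=\Phi(x_a,x_b)$. At $x=m$ one has $t_a\phi_a=1+zm_a$, $\omega_a=t_a\phi_a^2$ and $J_{aa}=(\omega_a-1)/m_a$. Hence $s_2=m_a^2/(1-\omega_a)$. By Eqs.~(\ref{SM}) and (\ref{apriori}),
\[
r_1^+-r_1+\frac{S_a}{d}\prec d^{-3/2},\qquad S_a=\frac{s_2}{m_a+h_*}=\frac{\phi_am_a}{1-\omega_a}.
\]

Eq.~(\ref{loop}) with $j=1$ and $Y=\Delta_1$ gives $J_{aa}\E\Delta_1^2=-(1-\chi)t_a\phi_aS_a/d+o(1/d)$. Thus $d\,\E\Delta_1^2\to(1-\chi)t_aS_a^2$. The average of $(q_1-r_1)^2$ over $v$ is $2(r_2-r_1^2)/(d+2)$. Therefore $d\,\E(g^{(a)}-m_a)^2\to m_a^2T_a$, where
\begin{equation}
T_a=\frac{2\omega_a}{1-\omega_a}+(1-\chi)\frac{\omega_a}{(1-\omega_a)^2}.\label{T}
\end{equation}
Write $\bar g_a=m_a+\epsilon_a/d+o(1/d)$. Eq.~(\ref{loop}) with $j=1$ and $Y=1$, and Eq.~(\ref{mstar}), give
\begin{equation}
(J\epsilon)_a=\chi zS_a+\frac{t_a}2\sum_{i=1}^2T_i\,m_i^2\,\partial_i^2\phi_a,\qquad m^{(1)}=\sum_aw_a(\epsilon_a-\chi S_a).\label{lin}
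\end{equation}

To evaluate this, note that $\phi_a=x_a\partial_a\Lambda$, with $\Lambda=\log(1-x_1x_2)$ for $u=0$ and $\Lambda=\log(1+x_1+x_2)$ for $u=1$. This has two consequences. First, the matrix $w_aJ_{ai}/m_a$ is symmetric. Differentiating Eq.~(\ref{F}) in $z$ gives $Jm'=-m$, so
\[
\sum_aw_a\epsilon_a=-\sum_aw_a\frac{m_a'}{m_a}(J\epsilon)_a .
\]
Second, $\partial_i^2\Lambda=-(\partial_i\Lambda)^2$, which implies $x_i^2\partial_i^2\phi_a=-x_a\partial_a(\phi_i^2)$.

Insert both identities in Eq.~(\ref{lin}), and use $w_at_a=\tau$ and the chain rule. The result is
\[
m^{(1)}=\sum_aw_a\Big[\frac{T_a}{2}\omega_a'-\chi\frac{S_a}{m_a}(zm_a)'\Big]=\sum_aw_a\Big[\frac{T_a}{2}-\frac{\chi}{2(1-\omega_a)}\Big]\omega_a' .
\]
By Eq.~(\ref{T}) this is Eq.~(\ref{m1}), and Theorem 1 is proved.\eop

\section{Distance in total variation}

Let $d_{TV}(\mu_d,\mu)=\sup_S|\mu_d(S)-\mu(S)|$, where $S$ runs over Borel sets, and write $x_+=\max(x,0)$.

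\medskip
{\bf Theorem 2.} For both matrices, both graph ensembles and all $t_1,t_2>0$, one has $d_{TV}(\mu_d,\mu)\to0$. If $(t_1,t_2)$ is not critical, then
\[
\lim_{d\to\infty}d\cdot d_{TV}(\mu_d,\mu)=C_*=\int_B(-\rho^{(1)})_+\,d\lambda,\qquad 0<C_*<\infty .
\]

{\it Proof.} The distance is the total mass of the positive part of $\mu-\mu_d$. By Observation 1 the point $0$ does not contribute to it. Hence
\begin{equation}
d_{TV}(\mu_d,\mu)=\int_B(\rho-\rho_d)_+\,d\lambda+O(e^{-cd}).\label{tv}
\end{equation}
The integrand is at most $\rho$, and it tends to zero almost everywhere by Theorem 1. This proves the first statement.

For noncritical parameters take $I=B$. Lemma 1(i) gives $\rho\le C\kappa^{1/3}$, so $B\setminus I_d$ contributes $O(d^{-16/15})$ to Eq.~(\ref{tv}). On $I_d$, Proposition 1 gives $d\,|\rho-\rho_d|\le C\kappa^{-2/3}$, which is integrable on $B$. Theorem 1 and dominated convergence give the limit, and $C_*<\infty$.

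Suppose that $C_*=0$. A moment of $\mu_d$ is a finite sum, over closed walks on trees, of polynomials in $Z_1,Z_2$ times spherical averages. So it is a rational function of $d$, and it differs from its limit by $O(1/d)$. Since $\mu$ has compact support,
\[
\int\lambda^{2j}\,d|\mu_d-\mu|=\int\lambda^{2j}\,d(\mu_d-\mu)+2\int\lambda^{2j}\,d(\mu-\mu_d)_+=O(1/d).
\]
By the Cauchy--Schwarz inequality, every moment of $\mu_d-\mu$ would then be $o(1/d)$. But in each of the four models some moment has a nonzero term of order $1/d$; see Appendix B.\eop

{\bf Corollary 1.} For the Laplacian on random regular graphs of degree $td$, with $t\ne2$, the distance from $\mu_d$ to the limiting Marchenko--Pastur law is $C_*/d+o(1/d)$, where
\[
C_*=\frac1\pi\Big(\frac{\sqrt{15}}4-\arctan\frac{\sqrt{15}}9\Big)=0.1788\ldots
\]
does not depend on $t$.

{\it Proof.} By Eq.~(\ref{cubL}) the band is parametrized by $\theta=t+\sqrt{2t}\,e^{i\varphi}$, with $0<\varphi<\pi$. Then $\lambda=t+2+2\sqrt{2t}\cos\varphi$ and $\omega_a=e^{-2i\varphi}/2$. Eq.~(\ref{m1}) becomes
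\[
\rho^{(1)}=\frac1{2\pi}\frac{d}{d\lambda}\Big[\sin2\varphi+\arg\big(1-\tfrac12e^{2i\varphi}\big)\Big]=-\frac{\sin\varphi\,(1+4\cos2\varphi)}{\pi\sqrt{2t}\,(5-4\cos2\varphi)} .
\]
This is negative where $\cos2\varphi>-1/4$. Integrating over the two corresponding intervals gives $C_*$.\eop

\section{Conclusion}

The spectral distributions computed in \cite{P} are limits in total variation. On compact subsets of $B$ their densities are the leading terms of a complete expansion in $1/d$, up to an exponentially small mass on ER graphs. The two graph ensembles, which agree at leading order, differ at order $1/d$ through the function $\psi$ in Eq.~(\ref{m1}). For noncritical parameters this correction also determines the total variation distance to leading order.

Some questions remain open.

(i) On the critical lines we have proved convergence in total variation, but no rate.

(ii) The bound in Proposition 1 stops at a distance $d^{-4/5}$ from the band edges. The shape of $\mu_d$ closer to an edge, or to the point where two bands meet, is not determined here.

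(iii) We have not estimated the growth of $\rho^{(k)}$ with $k$, which would say how many terms are useful in a given dimension.

\section{Appendix A: Proof of Lemma 3}

We use two known facts on a $d\times n$ matrix $G$ with independent standard Gaussian entries.

First, with probability at least $1-2e^{-x^2/2}$, its $\min(d,n)$ singular values lie in $[\,|\sqrt d-\sqrt n|-x,\ \sqrt d+\sqrt n+x\,]$ \cite[Theorem II.13]{DS}.

Second, if $n\asymp d$, the Kolmogorov distance between the mean eigenvalue distribution of $GG^T/d$ and the Marchenko--Pastur law of mean $n/d$ is $O(d^{-1/2})$. This is \cite[Theorem 1.1]{GT}, applied to $G$ or $G^T$.

Realize $V=(v_1,\dots,v_n)$ by normalizing the columns of $G$. Their squared lengths, divided by $d$, differ from $1$ by $\prec d^{-1/2}$. Hence $\|W-GG^T/d\|\prec d^{-1/2}$. It is therefore very likely that the squared singular values of $V$ lie within $d^{-1/3}$ of $\Sigma^0$, and that the spectrum of $V^TV$ lies within $d^{-1/3}$ of $\Sigma$. Since $\|W\|\le n$, we also have $\|W\|\prec1$.

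(i) With $\mathsf h=\mathrm{diag}(h_k)$, the Woodbury formula gives
\[
zR=V(V^TV-z\mathsf h)^{-1}V^T-1,\qquad RV\mathsf h^{-1}=V(V^TV-z\mathsf h)^{-1}.
\]
In the first alternative of Lemma 1(iii), $(V^TV-zh_*)^{-1}$ is bounded, and a Neumann series gives the claim. In the second alternative $|h_k|\asymp\im h_k\asymp1$ and $W\ge c$. So $-\im R^{-1}\ge c$, which again gives the claim.

(ii) By Lemma 1(iii), the function $(h_*/(x-zh_*))^j$ and its derivative are bounded near $\Sigma^0$. If $t_a<1$, its value $(-z)^{-j}$ at $0$ is bounded too. So there is a function $f$, supported in a fixed interval, with $|f'|\le C$ and $\int f\,d\nu=s_j$, for which $R_0^j=f(W)$ is very likely.

In $d^{-1}\tr f(W)$, replace $W$ with $GG^T/d$, and then $n$ with $\lfloor Z_a\rfloor$. By Weyl's inequality and by interlacing, each replacement costs $\prec d^{-1/2}$. By the second fact, the mean of the result is $s_j+O(d^{-1/2})$. Changing one column changes it by $O(1/d)$, so its fluctuation is $\prec d^{-1/2}$ by the bounded differences inequality. Since $R_0$ is tame by Lemma 2(i), (ii) follows.

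(iii) One has
\[
\im R_0=\big(W\,\im h_*+\eta|h_*|^2\big)\,|W-zh_*|^{-2}\ge c\sigma(1+\|W\|)^{-2}\,W .
\]
It is enough to show that the least eigenvalue $\ell'$ of $U^TWU$ satisfies $1/\ell'\prec1$.

Let $x_k\in\mathbb R^2$ be the coordinates of the projection of $\sqrt d\,v_k$ in an orthonormal basis of the plane of $v,v_0$. These vectors are independent, with density at most $e^{-|x|^2/4}$ for $d\ge8$. Group them into $L=\lfloor n/2\rfloor$ pairs, and let $\ell_i$ be the squared least singular value of the $2\times2$ matrix formed by the $i$-th pair. Then
\[
\ell'\ge(1-|v^Tv_0|)\,\frac1d\sum_{i=1}^L\ell_i .
\]
The first factor has bounded negative moments, since $v^Tv_0$ has density proportional to $(1-x^2)^{(d-3)/2}$. The function $|\det|^{-1/2}$ is locally integrable on $2\times2$ matrices, so $\E\ell_i^{-1/4}\le C$. For $L\ge4p$ the arithmetic-geometric mean and Jensen inequalities give
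\[
\E\Big(\frac1L\sum_i\ell_i\Big)^{-p}\le\big(\E\ell_1^{-p/L}\big)^L\le\big(\E\ell_1^{-1/4}\big)^{4p}.
\]
As $L\ge cd$, this proves (iii).\eop

\section{Appendix B: Comparison with the moments}

The moments for generic $d$ listed in \cite[Appendix B]{P} give the following lowest nonzero terms of order $1/d$.
\begin{center}
\begin{tabular}{lcc}
model&\quad order of the moment\quad&coefficient of $1/d$\\ \hline
Adjacency, BB&4&$-4\tau$\\
Adjacency, ER&8&$6t_1t_2$\\
Laplacian, BB&2&$-2\tau$\\
Laplacian, ER&4&$3t_1t_2$
\end{tabular}
\end{center}
These are the terms used in the proof of Theorem 2.

They also provide a check of Eq.~(\ref{m1}). For $z\to\infty$ one has $\omega_a\sim t_az^{-4}$ if $u=0$ and $\omega_a\sim t_az^{-2}$ if $u=1$. So in the four cases $-m^{(1)}$ behaves as $-4\tau z^{-5}$, $6t_1t_2z^{-9}$, $-2\tau z^{-3}$ and $3t_1t_2z^{-5}$, in agreement with the table.

\begin{thebibliography}{99}
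\bibitem{parisi} G. Parisi, \textsl{Soft modes in jammed hard spheres (I): Mean field theory of the isostatic transition}, arXiv:1401.4413 (2014).
\bibitem{benetti} F. P. C. Benetti, G. Parisi, F. Pietracaprina and G. Sicuro, \textsl{Mean-field model for the density of states of jammed soft spheres}, Phys. Rev. E {\bf 97}, 062157 (2018).
\bibitem{CZ} G. M. Cicuta, J. Krausser, R. Milkus and A. Zaccone, \textsl{Unifying model for random matrix theory in arbitrary space dimensions}, Phys. Rev. E {\bf 97}, 032113 (2018).
\bibitem{SC} G. Semerjian and L. F. Cugliandolo, \textsl{Sparse random matrices: the eigenvalue spectrum revisited}, J. Phys. A {\bf 35}, 4837 (2002).
\bibitem{PC} M. Pernici and G. M. Cicuta, \textsl{Proof of a conjecture on the infinite dimension limit of a unifying model for random matrix theory}, J. Stat. Phys. {\bf 175}, 384 (2019).
\bibitem{dkl} A. Dembczak-Ko{\l}odziejczyk and A. Lytova, \textsl{On the empirical spectral distribution for certain models related to sample covariance matrices with different correlations}, Random Matrices Theory Appl. {\bf 11} (2022), arXiv:2103.03204.
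\bibitem{CP} G. M. Cicuta and M. Pernici, \textsl{Sparse random block matrices}, J. Phys. A {\bf 55}, 175202 (2022); \textsl{Sparse random block matrices: universality}, arXiv:2206.09356 (2022).
\bibitem{P} M. Pernici, \textsl{Noncrossing partition flow and random matrix models}, arXiv:2106.02655 (2021).
\bibitem{RB} G. J. Rodgers and A. J. Bray, \textsl{Density of states of a sparse random matrix}, Phys. Rev. B {\bf 37}, 3557 (1988).
\bibitem{EM} N. Enriquez and L. M\'enard, \textsl{Spectra of large diluted but bushy random graphs}, arXiv:1310.8216 (2013).
\bibitem{HP} E.-M. Hainzl and \'E. de Panafieu, \textsl{Tree walks and the spectrum of random graphs}, arXiv:2405.08347 (2024).
\bibitem{klein} A. Klein, \textsl{Extended states in the Anderson model on the Bethe lattice}, Adv. Math. {\bf 133}, 163 (1998).
\bibitem{KS} A. Klein and C. Sadel, \textsl{Absolutely continuous spectrum for random Schr\"odinger operators on the Bethe strip}, arXiv:1101.4328 (2011).
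\bibitem{AB} A. Arras and C. Bordenave, \textsl{Existence of absolutely continuous spectrum for Galton--Watson random trees}, arXiv:2105.10177 (2021).
\bibitem{FHS} R. Froese, D. Hasler and W. Spitzer, \textsl{Absolutely continuous spectrum for the Anderson model on a tree: a geometric proof of Klein's theorem}, Commun. Math. Phys. {\bf 269}, 239 (2007).
\bibitem{EY} L. Erd\H{o}s and H.-T. Yau, \textsl{A Dynamical Approach to Random Matrix Theory}, AMS (2017).
\bibitem{APS} S. Albeverio, L. Pastur and M. Shcherbina, \textsl{On the $1/n$ expansion for some unitary invariant ensembles of random matrices}, Commun. Math. Phys. {\bf 224}, 271 (2001).
\bibitem{BL} C. Bordenave and M. Lelarge, \textsl{Resolvent of large random graphs}, Random Struct. Algorithms {\bf 37}, 332 (2010).
\bibitem{DS} K. R. Davidson and S. J. Szarek, \textsl{Local operator theory, random matrices and Banach spaces}, in \textsl{Handbook of the Geometry of Banach Spaces}, Vol. I, North-Holland (2001).
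\bibitem{GT} F. G\"otze and A. Tikhomirov, \textsl{The rate of convergence of spectra of sample covariance matrices}, Theory Probab. Appl. {\bf 54}, 129 (2010), arXiv:0712.3725.
\end{thebibliography}
\end{document}
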